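# Symmetric Quasi-Newton Updates with Nearly Minimum Total Change

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard quasi-Newton updates make each single change to the Hessian approximation as small as possible. We study the sum of the changes over a run. Let $V_N$ be the least total change, in a fixed weighted Frobenius norm, of a sequence of symmetric $n\times n$ matrices which is chosen with hindsight and satisfies $N$ quasi-Newton equations in turn. The DFP and BFGS updates can exceed $V_N$ by a factor of order $\sqrt N$, even when $n=2$. We construct a symmetric update which sees the equations one at a time and has total change $O(\sqrt n\,(1+\log N))\,V_N$ for all data. No update achieves a factor below $\sqrt n$ when $N\ge n$, and the dependence on $N$ cannot be removed. Our update uses all past equations, is defined by convex programming, and need not have low rank. If bounds on the successive changes of the matrix being approximated are supplied, a simple extension of Schnabel's restricted update has total change at most $2\sqrt n$ times the sum of these bounds, for every $N$.

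## 1. Introduction

A quasi-Newton method follows a changing symmetric matrix, usually a Hessian, of which it observes one matrix-vector product at each iteration. Given a nonzero step $s_k$ and a vector $y_k$, it replaces its approximation $B_{k-1}$ by a symmetric matrix $B_k$ with

$$B_ks_k=y_k. \tag{1.1}$$

The usual principle for choosing $B_k$ is to disturb $B_{k-1}$ as little as possible. In suitably weighted Frobenius norms, applied to the matrix or its inverse, this leads to the DFP and BFGS updates (Dennis and Moré (1977)).

A smallest change can still destroy information which must later be recovered. Davidon (1975) therefore required the correction to vanish on a subspace $Z$ built from earlier steps, and Schnabel (1978) found the minimum norm updates under this restriction. For a quadratic, $Z$ can be the span of all past steps. For other functions that choice is generally infeasible, and Schnabel's paper closes by raising the choice of $Z$. The underlying question is how much of the past an update should preserve.

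We make this question precise by applying the least change principle to the whole run. We compare

$$T_N=\sum_{k=1}^N\|B_k-B_{k-1}\|\qquad\text{with}\qquad V_N=\min\sum_{k=1}^N\|X_k-X_{k-1}\|,$$

where the minimum is over all symmetric $X_k$ with $X_0=B_0$ and $X_ks_k=y_k$, and the norm is the Frobenius norm. In minimization, $V_N$ is at most the initial error plus the total variation of the Hessians averaged along the steps. On the other side, $T_N$ bounds the sum of the quotients $|y_k-B_{k-1}s_k|/|s_k|$ which govern superlinear convergence.

Our main result is an update, using no knowledge of future equations, of $N$, or of how fast the Hessian changes, for which

$$T_N\le 216\sqrt n\,(1+\log_2N)\,V_N \tag{1.2}$$

for all data and all $N$. For $N\ge n$ this is optimal up to the logarithm. The update solves a convex program involving the whole history, and we guarantee positive definiteness only when $V_N$ is small relative to $B_0$. When bounds on the changes of the Hessian are known, we also give an $O(n^3)$ update with no logarithmic loss. It replaces Schnabel's subspace by a positive semidefinite matrix.

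Comparing $T_N$ with $V_N$ is an instance of the convex body chasing problem of Friedman and Linial (1993). In Euclidean dimension $d$, Sellke (2020) and Argue, Gupta, Guruganesh and Tang (2020) obtain the factor $O(\min\{d,\sqrt{d\log N}\})$. Christianson (2026) shows that order $d$ is necessary for general convex sets and unrestricted $N$. Argue, Gupta and Guruganesh (2020) replace $d$ by the dimension of the requested sets. For (1.1) both dimensions are of order $n^2$, so these upper bounds give $O(n\sqrt{\log N})$. We know of no better earlier bound. Inequality (1.2) improves it whenever $\log N=o(n)$, and by nearly $\sqrt n$ for runs of polynomial length.

Section 2 collects the definitions and two lemmas. Section 3 shows how the standard updates fail, constructs the two new updates, and proves the lower bounds. Section 4 summarizes the results and states what remains open.

## 2. Mathematical Background

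We introduce the norms, the multiplier sequences, and the quadratic form used in Section 3.

**Definition 2.1.** Let $\mathbb S$ be the space of real symmetric $n\times n$ matrices. For $n\times n$ matrices put $\langle X,Y\rangle=\operatorname{tr}X^TY$, $\|X\|=\langle X,X\rangle^{1/2}$, and $\operatorname{sym}X=(X+X^T)/2$. The Euclidean norm of a vector is $|\cdot|$.

A weighted norm $\|WXW\|$, with $W$ fixed, symmetric and nonsingular, reduces to this one by the substitution $B\to WBW$, $s\to W^{-1}s$, $y\to Wy$. Our results on total change therefore hold in every such norm.

**Definition 2.2.** Let $Q_k=\{X\in\mathbb S: Xs_k=y_k\}$, and let $\Pi_k$ be the orthogonal projector onto $s_k^\perp$. A *path* is a sequence with $X_0=B_0$ and $X_k\in Q_k$. We write $\Delta_k=X_k-X_{k-1}$. An *update rule* selects $B_k\in Q_k$ as a function of $B_0$ and the first $k$ equations.

Through Corollary 3.7, the construction and its proofs also allow $s_k$ and $y_k$ to be matrices with several columns, provided $Q_k\ne\emptyset$. This covers multiple secant equations, and updates restricted to vanish on a fixed subspace $Z$.

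**Definition 2.3.** A *dual sequence* is a sequence $\Theta_1,\dots,\Theta_{k+1}\in\mathbb S$ with

$$\Pi_j(\Theta_{j+1}-\Theta_j)\Pi_j=0,\qquad 1\le j\le k.$$

It is said to *end at* $\Theta_{k+1}$. A *transport sequence* is a sequence of $n\times n$ matrices $P_1,\dots,P_{k+1}$ with $P_{k+1}=I$ and

$$(P_{j+1}-P_j)\Pi_j=0,\qquad 1\le j\le k.$$

**LEMMA 2.4.** *Let $B_0=0$ and let $(X_j)$ be a path.*

(a) *A matrix $X\in\mathbb S$ lies in $Q_j$ if and only if $\langle X-X_j,E\rangle=0$ for all $E\in\mathbb S$ with $\Pi_jE\Pi_j=0$.*

(b) *For a dual sequence, the number*

$$\ell(\Theta)=\sum_{j=1}^k\langle\Theta_{j+1}-\Theta_j,X_j\rangle=\langle\Theta_{k+1},X_k\rangle-\sum_{j=1}^k\langle\Theta_j,\Delta_j\rangle \tag{2.1}$$

*does not depend on the path.*

(c) *If $(P_j)$ is a transport sequence and $U$ is any $n\times n$ matrix, then $\operatorname{sym}(UP_j)$ is a dual sequence ending at $\operatorname{sym}U$.*

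*Proof.* We have $X\in Q_j$ exactly when $X-X_j=\Pi_j(X-X_j)\Pi_j$. The map $E\mapsto\Pi_jE\Pi_j$ is an orthogonal projection of $\mathbb S$, which gives (a). Part (b) follows from (a) and summation by parts. For (c), note that $\Pi_jU(P_{j+1}-P_j)\Pi_j=0$ and take symmetric parts. ∎

**Definition 2.5.** For a positive semidefinite $S$, put

$$q(E,S)=\sup_Y\{2\langle E,Y\rangle-\operatorname{tr}(YSY^T)\}\in[0,\infty].$$

If $S$ is positive definite, then $q(E,S)=\operatorname{tr}(ES^{-1}E^T)$. If $S$ is the orthogonal projector onto $Z^\perp$, then $q(E,S)$ equals $\|E\|^2$ when $EZ=0$, and is infinite otherwise.

**LEMMA 2.6.**

(a) $q(E+E',S+S')\le q(E,S)+q(E',S')$.

(b) *If $S\preceq cI$ with $c>0$, then $\|E\|^2\le c\,q(E,S)$.*

(c) *If $H$ is positive definite, $s\neq0$, and $Es=0$, then*

$$q\Big(E,\;H-\frac{Hss^TH}{s^THs}\Big)\le q(E,H).$$

*Proof.* Part (a) holds because $q$ is a supremum of linear functions of $(E,S)$. For (b), take $Y=E/c$. For (c), let $J=I-Hss^T/(s^THs)$. The second argument on the left is $JHJ^T$, and $\langle E,Y\rangle=\langle E,YJ\rangle$. The left side is thus the supremum defining $q(E,H)$, restricted to matrices of the form $YJ$. ∎

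## 3. Symmetric Updates with Nearly Minimum Total Change

We first record the bound supplied by the general theory and an example for the standard updates. Lemmas 3.3 and 3.4 describe a convex function whose gradients satisfy the quasi-Newton equation. Theorems 3.5 and 3.6 use it to prove (1.2), and Corollary 3.7 treats the DFP and BFGS norms. Theorem 3.8 gives the simpler update, and Corollary 3.9 applies it to minimization. Theorem 3.10 contains the lower bounds.

**THEOREM 3.1 (SELLKE (2020), applied in $\mathbb S$).** *For $N\ge2$ there is an update rule with*

$$T_N\le\min\{n(n+1)/2,\;Cn\sqrt{\log N}\}\,V_N,$$

*where $C$ is an absolute constant.*

The standard updates satisfy no such bound. The next example is the matrix form of the rotating line which defeats greedy chasing; see Bienkowski et al. (2019).

**Example 3.2.** Let $n=2$, $\sin\alpha=N^{-1/2}$, and $w_k=(\cos k\alpha,\sin k\alpha)^T$. Let $s_k=y_k$ be a unit vector orthogonal to $w_k$, and take $B_0=I+\epsilon w_0w_0^T$. Since $I$ satisfies every equation, $V_N\le\epsilon$. The DFP update gives

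$$B_k-I=\Pi_k(B_{k-1}-I)\Pi_k=\epsilon(1-1/N)^kw_kw_k^T.$$

Hence

$$T_N\ge\sum_{k=1}^N|(B_{k-1}-I)s_k|\ge(1-e^{-1})\sqrt N\,\epsilon .$$

For fixed $N$ the BFGS matrices differ from these by $O(\epsilon^2)$. Both updates therefore have $T_N\ge\frac12\sqrt N\,V_N$ for small $\epsilon$.

Our construction starts, as Sellke's does, from the dual of the problem which defines $V_k$. Sellke averages the dual value function over a sphere, which here has dimension of order $n^2$. We instead attach a transport sequence to the dual problem. By Lemma 2.4(c), one such sequence extends every perturbation of the endpoint to a dual sequence, and its size at the endpoint is only $\|I\|=\sqrt n$.

Replacing $B$ by $B-B_0$ and $y_k$ by $y_k-B_0s_k$, we may assume $B_0=0$. Fix a positive integer $p$ and put

$$\kappa=4p,\qquad K=5\kappa^2,\qquad R=3\sqrt{Kn}\le27p\sqrt n .$$

For an $n\times n$ matrix $U$ with $\|U\|<2$, not necessarily symmetric, define

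$$h(U;\Theta,P)=\|\Theta\|^2+K\|P\|^2-\kappa\|UP\|^2 .$$

This is a positive definite quadratic form in $(\Theta,P)$, because $A=KI-\kappa U^TU\succeq4\kappa^2I$. Also $K\|P\|^2\ge\frac54\kappa^2\|UP\|^2\ge(\kappa^2+\kappa)\|UP\|^2$. Consequently

$$h\ge\|\Theta\|^2+\kappa^2\|UP\|^2,\qquad \|\Theta-\kappa UP\|^2\le2h,\qquad h(U;\operatorname{sym}U,I)\le R^2/9. \tag{3.1}$$

Let $F_0=0$ and

$$F_k(U)=\max\Big\{\ell(\Theta)-\frac R{2p}\sum_{j=1}^k\tau_j^{2p}\Big\},\qquad \tau_j=\frac{h(U;\Theta_j,P_j)^{1/2}}R. \tag{3.2}$$

The maximum is over all dual sequences ending at $\operatorname{sym}U$ and all transport sequences. The objective is strictly concave and tends to $-\infty$ at infinity, so the maximizer exists and is unique. By Lemma 2.4(b), $F_k$ is determined by the first $k$ equations.

**LEMMA 3.3.** *The function $F_k$ is convex on $\{\|U\|<2\}$, and $F_k\ge F_{k-1}-\eta$, where $\eta=9^{-p}R/(2p)$.*

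*Proof.* By Lemma 2.4(c), we may write $\Theta_j=\Xi_j+\operatorname{sym}(UP_j)$, where $(\Xi_j)$ ranges over the dual sequences ending at $0$. The range of $(\Xi,P)$ does not depend on $U$, and $\ell(\Theta)$ is affine in $U$. Since a maximum of convex functions is convex, it suffices to show that for fixed matrices $\Xi\in\mathbb S$ and $P$ the function

$$U\mapsto h\big(U;\Xi+\operatorname{sym}(UP),P\big)^p$$

is concave.

If $P=0$ the function is constant. Otherwise $h>0$. Differentiate in a direction $U'$, and put $G=U'P$ and $\Theta=\Xi+\operatorname{sym}(UP)$. Then

$$h'=2\langle\Theta-\kappa UP,G\rangle,\qquad h''=2\|\operatorname{sym}G\|^2-2\kappa\|G\|^2\le-2(\kappa-1)\|G\|^2 .$$

By (3.1), $(h')^2\le8h\|G\|^2$. Therefore

$$(h^p)''=ph^{p-2}\big[(p-1)(h')^2+hh''\big]\le ph^{p-1}\big[8(p-1)-2(4p-1)\big]\|G\|^2\le0 .$$

For the second assertion, extend the maximizer for $F_{k-1}(U)$ by repeating its last term $(\operatorname{sym}U,I)$. This leaves $\ell$ unchanged, and $\tau_k\le1/3$ by (3.1). ∎

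**LEMMA 3.4.** *For $k\ge1$ the function $F_k$ is differentiable, and*

$$\nabla F_k(U)=X+\kappa US \tag{3.3}$$

*for some $X\in Q_k$ and some positive semidefinite $S$ with $Ss_k=0$, both depending on $U$. In particular $\nabla F_k(U)s_k=y_k$. If $V_k\le1$ and $k\le2^{2p-1}$, then also $\|\nabla F_k(U)\|\le42$.*

*Proof.* This time write $\Theta_j=\Xi_j+\operatorname{sym}U$, so that $\ell(\Theta)=\ell(\Xi)$ does not depend on $U$. The objective is a polynomial in $(U,\Xi,P)$. Its maximizer is unique and stays in a bounded set as $U$ varies. By the envelope theorem (Danskin (1966)), $F_k$ is differentiable and its gradient is the partial gradient in $U$ at the maximizer. With $\sigma_j=\tau_j^{2p-2}/R$, this gives (3.3), where

$$X=-\sum_{j=1}^k\sigma_j\Theta_j,\qquad S=\sum_{j=1}^k\sigma_jP_jP_j^T .$$

Fix a path attaining $V_k$. We use stationarity of the maximizer under four admissible variations, each applied to the indices $j\le k$.

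(i) Add to every $\Theta_j$ the same $E\in\mathbb S$ with $\Pi_kE\Pi_k=0$. This gives $\langle X-X_k,E\rangle=0$, so $X\in Q_k$ by Lemma 2.4(a).

(ii) Add $C(I-P_j)$ to $P_j$, with $C$ arbitrary. This gives $\operatorname{tr}\big(AC\sum_j\sigma_j(I-P_j)P_j^T\big)=0$. Since $A$ is invertible and $S$ is symmetric,

$$S=\sum_j\sigma_jP_j^T=\sum_j\sigma_jP_j. \tag{3.4}$$

(iii) Add to every $P_j$ the same $C$ with $C\Pi_k=0$. By (3.4) this gives $\operatorname{tr}(SAC)=0$. The choice $C=A^{-1}S(I-\Pi_k)$ yields $S(I-\Pi_k)=0$, so $Ss_k=0$.

(iv) Move $(\Theta_j,P_j)$ along the line joining it to the constant sequence $(\operatorname{sym}U,I)$. Use (2.1), the last inequality of (3.1), and the Cauchy–Schwarz inequality for the form $h$. After division by $R$ we obtain

$$\sum_j\tau_j^{2p-1}\big(\tau_j-\tfrac13\big)\le\sum_j\big(\tau_j+\tfrac13\big)\|\Delta_j\|. \tag{3.5}$$

Now suppose $V_k\le1$ and $k\le2^{2p-1}$, and let $\tau=\max_j\tau_j$. The indices with $\tau_j\le1/2$ contribute at most $1$ to $\sum_j\tau_j^{2p-1}$, and hence at least $-1/3$ to the left side of (3.5). For the other indices $\tau_j-1/3\ge\tau_j/3$. Thus

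$$\sum_{\tau_j>1/2}\tau_j^{2p}\le3\tau+2 .$$

If $\tau>1$ this implies $\tau^2\le3\tau+2$, so in all cases $\tau<4$. It follows that $\sum_j\tau_j^{2p-1}\le1+2\cdot14=29$. Finally, by (3.4) and (3.1),

$$\|\nabla F_k(U)\|=\Big\|\sum_j\sigma_j(\Theta_j-\kappa UP_j)\Big\|\le\sqrt2\sum_j\tau_j^{2p-1}\le42. \qquad ∎$$

We can now define the update. Let $\mathcal K=\{U:\|\operatorname{sym}U\|\le1,\ \|U\|^2\le3\}$, and set

$$U_k\in\operatorname*{argmin}_{U\in\mathcal K}\{F_k(U)-\langle U,B_{k-1}\rangle\},\qquad B_k=\nabla F_k(U_k). \tag{3.6}$$

For definiteness, take the minimizer of least norm.

**THEOREM 3.5.** *The matrices defined by (3.6) lie in $Q_k$. If $V_N\le1$ and $N\le2^{2p-1}$, then $T_N\le27p\sqrt n$ and $\|B_N-B_0\|\le42$.*

*Proof.* Assume inductively that $B_{k-1}$ is symmetric, and write $U=U_k$. The Kuhn–Tucker conditions are

$$B_k-B_{k-1}+\alpha\operatorname{sym}U+\beta U=0,\qquad\alpha,\beta\ge0,$$

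with $\alpha=0$ unless $\|\operatorname{sym}U\|=1$, and $\beta=0$ unless $\|U\|^2=3$.

By (3.3), $U(\kappa S+\beta I)$ is symmetric. Suppose $\beta>0$. Then $U$ is the product of a symmetric matrix and a positive definite one, so its eigenvalues are real and $\operatorname{tr}U^2\ge0$. Hence

$$\|U\|^2=2\|\operatorname{sym}U\|^2-\operatorname{tr}U^2\le2,$$

a contradiction. Thus $\beta=0$, and $B_k=B_{k-1}-\alpha\operatorname{sym}U_k$ is symmetric. By Lemma 3.4 it lies in $Q_k$. Moreover

$$\|B_k-B_{k-1}\|=\langle U_k,B_{k-1}-B_k\rangle. \tag{3.7}$$

Put $\Phi_k=\min_{U\in\mathcal K}\{F_k(U)-\langle U,B_k\rangle\}$, so that $\Phi_0=0$. Since $F_k$ is convex and $\nabla F_k(U_k)=B_k$, this minimum is attained at $U_k$. By (3.7) and Lemma 3.3,

$$\Phi_k=F_k(U_k)-\langle U_k,B_{k-1}\rangle+\|B_k-B_{k-1}\|\ge\Phi_{k-1}-\eta+\|B_k-B_{k-1}\| .$$

Summing gives $T_N\le\Phi_N+N\eta\le F_N(0)+R/(2p)$.

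Evaluate $\ell$ on a path with $\sum_j\|\Delta_j\|\le1$. Since $\|\Theta_j\|\le R\tau_j$, Young's inequality gives

$$F_N(0)\le R\sum_j\sup_{\tau\ge0}\Big(\tau\|\Delta_j\|-\frac{\tau^{2p}}{2p}\Big)=R\Big(1-\frac1{2p}\Big)\sum_j\|\Delta_j\|^{2p/(2p-1)}\le R\Big(1-\frac1{2p}\Big).$$

Therefore $T_N\le R$. The bound on $\|B_N-B_0\|$ is in Lemma 3.4. ∎

A standard doubling argument removes the assumptions on $V_N$ and $N$.

**THEOREM 3.6.** *There is an update rule such that, for every symmetric $B_0$, every sequence of quasi-Newton equations, and every $N$,*

$$T_N\le216\sqrt n\,(1+\log_2N)\,V_N\qquad\text{and}\qquad\|B_N-B_0\|\le84\,V_N .$$

*Proof.* The number $V_k$ is known at step $k$ and is nondecreasing. While $V_k=0$, keep $B_k=B_0$. Afterwards let $v_k$ be the least number $2^i$, $i\in\mathbb Z$, with $v_k\ge V_k$. Let $p_k$ be the least of $1,2,4,\dots$ with $k\le2^{2p_k-1}$. Then $v_k\le2V_k$ and $p_k\le1+\log_2k$.

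At step $k$, run (3.6) from the beginning, with $p=p_k$ and with the normalized $y_j$ divided by $v_k$. Undo the scaling and normalization in its $k$th matrix to obtain $B_k$. Theorem 3.5 gives $\|B_k-B_0\|\le42v_k$.

Call a maximal set of consecutive steps with the same $(p,v)$ a phase. Within a phase we follow a single run, whose total change from $B_0$ to the end of the phase is at most $27pv\sqrt n$. Bounding each jump between phases by a detour through $B_0$ charges this amount at most twice. The product $pv$ at least doubles from one phase to the next. Hence $T_N\le4\cdot27\,p_Nv_N\sqrt n$. ∎

The second inequality lets us pass to the variable norms in which DFP and BFGS are least change updates.

**COROLLARY 3.7.** *Let $B_0$ be positive definite, and apply Theorem 3.6 in the norm $\|B_0^{-1/2}XB_0^{-1/2}\|$. Suppose $V_N\le1/168$ in this norm. Then $\frac12B_0\preceq B_k\preceq\frac32B_0$ for $k\le N$, and each of*

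$$\sum_{k=1}^N\|B_k^{-1/2}(B_k-B_{k-1})B_k^{-1/2}\|,\qquad\sum_{k=1}^N\|B_k^{1/2}(B_k^{-1}-B_{k-1}^{-1})B_k^{1/2}\|$$

*is at most $864\sqrt n\,(1+\log_2N)V_N$.*

*Proof.* We may take $B_0=I$. Then $\|B_k-I\|\le1/2$. Using $B_k^{-1}-B_{k-1}^{-1}=B_k^{-1}(B_{k-1}-B_k)B_{k-1}^{-1}$ for the second sum, we see that every summand is at most $4\|B_k-B_{k-1}\|$. ∎

We next suppose that at step $k$ we are given a bound $\delta_k>0$ on the latest change of the matrix being approximated. From here on, $s_k$ is a single vector. Starting with $S_0=0$, define

$$\begin{aligned}H_k&=S_{k-1}+\frac{\delta_k}{\sqrt n}I,\\ B_k&=\operatorname*{argmin}_{B\in Q_k}\ q(B-B_{k-1},H_k),\\ S_k&=H_k-\frac{H_ks_ks_k^TH_k}{s_k^TH_ks_k}.\end{aligned} \tag{3.8}$$

If we formally set $\delta_2=\delta_3=\dots=0$ and the steps are independent, then $H_k$ is a multiple of the projector onto $Z^\perp$, where $Z$ is the span of the earlier steps. By Definition 2.5, the middle line is then exactly Schnabel's restricted problem in the unweighted norm. Positive values of $\delta_k$ relax the restriction gradually.

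The recursion for $S_k$ is the covariance recursion of a Kalman filter. Thomas (1975) used recursions of this kind for nonsymmetric quasi-Newton updates, and the case of an exact projector appears in Gay and Schnabel (1978). Lyapunov equations like (3.9) below arise in the weighted secant updates of Gratton, Malmedy and Toint (2015). Our contribution is the bound on total change.

**THEOREM 3.8.** *Suppose some path satisfies $\|X_k-X_{k-1}\|\le\delta_k$ for $k\le N$. Then the update (3.8) satisfies*

$$T_N\le2\sqrt n\sum_{k=1}^N\delta_k\qquad\text{and}\qquad\|B_N-X_N\|\le\sum_{k=1}^N\delta_k .$$

*Proof.* Fix $k$, and write $H=H_k$, $s=s_k$, $D=B_k-B_{k-1}$, and $\theta=|Hs|^2/(s^THs)$. We first show that $\|D\|\le\theta+q(D,H)$.

Let $\mathcal LX=H^{-1}X+XH^{-1}$, a positive definite operator on $\mathbb S$. The optimality condition in (3.8) is

$$\mathcal LD=G,\qquad G=\lambda s^T+s\lambda^T \tag{3.9}$$

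for some vector $\lambda$. For $u\ge0$ put

$$a(u)=\lambda^Te^{-uH^{-1}}\lambda,\qquad b(u)=s^Te^{-uH^{-1}}s,\qquad\varphi(u)=\langle G,e^{-u\mathcal L}G\rangle .$$

Then $\varphi=2ab+2(\lambda^Te^{-uH^{-1}}s)^2$, so $2ab\le\varphi\le4ab$. With integrals over $[0,\infty)$,

$$\|D\|^2=\int u\varphi\le4\int uab,\qquad q(D,H)=\tfrac12\int\varphi\ge\int ab .$$

Also $\int b=s^THs$ and $\int ub=|Hs|^2$. Since $a$ is nonincreasing, Chebyshev's integral inequality for the measure $b\,du$ gives $\int uab\le\theta\int ab$. Thus $\|D\|^2\le4\theta\,q(D,H)$, which proves the claim.

Now let $E_k=B_k-X_k$ and $q_k=q(E_k,S_k)$, with $q_0=0$. Since $E_ks=0$, the matrices $D$ and $E_k$ are orthogonal for the quadratic form $q(\cdot,H)$. Parts (c) and (a) of Lemma 2.6 give

$$q_k+q(D,H)\le q(E_k-D,H)=q(E_{k-1}-\Delta_k,H)\le q_{k-1}+\sqrt n\,\delta_k. \tag{3.10}$$

By (3.8), $\operatorname{tr}S_k+\theta=\operatorname{tr}S_{k-1}+\sqrt n\,\delta_k$. Adding this to (3.10) and using the claim, we get

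$$\|D\|+q_k+\operatorname{tr}S_k\le q_{k-1}+\operatorname{tr}S_{k-1}+2\sqrt n\,\delta_k .$$

Summation proves the first assertion. For the second, (3.10) gives $q_N\le\sqrt n\sum\delta_k$, while $S_N\preceq n^{-1/2}(\sum\delta_k)I$. Apply Lemma 2.6(b). ∎

After diagonalizing $H_k$, equation (3.9) and the quasi-Newton equation give $n$ linear equations for $\lambda$. The update therefore takes $O(n^3)$ operations and $O(n^2)$ storage. The following application shows how a bound on total change controls the progress of a minimization method.

**COROLLARY 3.9.** *Let $f$ satisfy $\|\nabla^2f(x)-\nabla^2f(x')\|\le L|x-x'|$ on $\mathbb R^n$, in the Frobenius norm, with $L>0$. Let $f(x_0)-\inf f\le\Gamma$ and $\|B_0-\nabla^2f(x_0)\|\le b$, and write $g_k=\nabla f(x_k)$. Let $s_k$ minimize $g_{k-1}^Ts+\frac12s^TB_{k-1}s$ over $|s|\le\rho$. Put $x_k=x_{k-1}+s_k$ and $y_k=g_k-g_{k-1}$, and use (3.8) with $\delta_1=b+L\rho$ and $\delta_k=L\rho$ for $k>1$. Then either a stationary point is reached, or*

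$$\frac1N\sum_{k=1}^N|g_k|\le\frac{2\Gamma}{N\rho}+\frac{4\sqrt n\,b\rho}N+5\sqrt n\,L\rho^2 .$$

*Proof.* The matrices $X_k=\int_0^1\nabla^2f(x_{k-1}+us_k)\,du$ form a path with $\|\Delta_k\|\le\delta_k$. For $r_k=y_k-B_{k-1}s_k$, Theorem 3.8 gives $\sum|r_k|\le2\sqrt n\,\rho(b+NL\rho)$.

Optimality of $s_k$ gives $g_{k-1}^Ts_k\le0$ and $g_k=r_k-\mu s_k$, where $\mu\ge0$ and $\mu(\rho-|s_k|)=0$. Hence $g_k^Ts_k\le2\rho|r_k|-\rho|g_k|$. The trapezoidal rule now yields

$$f(x_k)-f(x_{k-1})\le\tfrac12(g_{k-1}+g_k)^Ts_k+\tfrac1{12}L\rho^3\le\rho|r_k|-\tfrac12\rho|g_k|+\tfrac1{12}L\rho^3 .$$

Sum over $k$. ∎

With $\rho^2=\epsilon/(10\sqrt nL)$, the method finds a gradient of norm at most $\epsilon$ within

$$O\big(1+n^{1/4}(L^{1/2}\Gamma\epsilon^{-3/2}+bL^{-1/2}\epsilon^{-1/2})\big)$$

iterations, using one gradient in each. The exponent $3/2$ is that of the regularized Newton method of Nesterov and Polyak (2006). Finite difference Hessians also attain it, under a Lipschitz condition in the spectral norm (Doikov and Grapiglia (2023)). Here only the quasi-Newton equations along the steps are used.

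We turn to lower bounds. Part (a) below is Friedman and Linial's cube argument. Part (b) is an analogue of Christianson's theorem, and we claim no priority for the phenomenon. His work builds on a recursive construction of Bubeck, Coester and Rabani (2023). Because we need sets of the special form $Q_k$, we give a direct proof.

**THEOREM 3.10.** *Let $n\ge2$.*

(a) *For $N\ge n$, every update rule has data with $T_N\ge\sqrt n\,V_N>0$. Even when the $\delta_k$ are supplied, the factor $2\sqrt n$ in Theorem 3.8 cannot be replaced by a number below $\sqrt n$ for any rule.*

(b) *There is an $N\le(50n)^{2n}$ for which every update rule has data with $T_N\ge\dfrac{n-1}{35000}V_N>0$.*

*Proof.* (a) Let $B_0=I$. For $k\le n$ take $s_k=e_k$ and $y_k=(1\pm\epsilon)e_k$, with the sign chosen so that $|y_k-B_{k-1}e_k|\ge\epsilon$. Then repeat the last equation. We have $T_N\ge n\epsilon$, while one diagonal matrix at distance $\sqrt n\,\epsilon$ from $I$ satisfies all the equations. We may announce $\delta_1=\sqrt n\,\epsilon$ and take the other $\delta_k$ arbitrarily small.

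(b) We construct a random list of $N_d$ equations $a_k^Tx=1$ in $\mathbb R^d$. With it we construct a random curve from $0$ to $0$ which meets these hyperplanes in order, and whose length has root mean square at most $v_dN_d$. Here

$$v_1=2,\qquad v_{d+1}=v_d\big(1-v_d^{2/3}/700\big).$$

For $d=1$, use the single equation $\pm x_1=1$ with a random sign, and the curve which goes to its solution and back.

To pass from $d$ to $d+1$, write $v=v_d$ and choose an integer $m$ with $2000v^{-4/3}\le m\le2500v^{-4/3}$. Concatenate $m$ independent copies of the list, and draw further independent random signs $\xi_1,\dots,\xi_m$. In copy $i$, replace each equation $a^Tx=1$ by

$$a^Tx+\xi_ix_{d+1}/N_d=1 .$$

Thus $N_{d+1}=mN_d$.

Let $\gamma_i$ be the curve of copy $i$, of length $L_i$, traversed at constant speed for $u\in[i-1,i]$. Put

$$c_i=\int_{i-1}^i\frac{\min(u,m-u)}m\,du,\qquad Y=\Big|\sum_i\xi_ic_i\Big| .$$

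Let $w(u)=\pm\min(u,m-u)/m$, with the sign of $\sum_i\xi_ic_i$ (either sign if the sum is zero). The new curve is

$$u\mapsto\big(\psi(u)\gamma_i(u),\;N_dw(u)\big),\qquad\psi(u)=1-\xi_iw(u),\qquad u\in[i-1,i].$$

It is continuous, begins and ends at $0$, and meets the new hyperplanes in order. Since $|\gamma_i|\le L_i/2$, its speed is at most

$$\big(\psi^2L_i^2+N_d^2/m^2\big)^{1/2}+L_i/(2m).$$

We have $\psi\ge1/2$ and $\int_0^m\psi=m-Y$. Condition on the $\xi_i$, and use Minkowski's inequality together with $\sqrt{a^2+b^2}\le a+b^2/(2a)$. The conditional root mean square length is at most

$$vN_d(m'-Y),\qquad m'=m+\tfrac12+\frac1{mv^2}.$$

Since $\sum c_i=m/4$ and $0\le c_i\le1/2$, we have $Y\le m/4$ and $\mathbb EY^2\le m/4$. Khintchine's inequality gives $\mathbb EY\ge(\sum c_i^2/3)^{1/2}\ge\sqrt m/7$. Therefore

$$\big(\mathbb E(m'-Y)^2\big)^{1/2}\le m'-\mathbb EY+\frac{\mathbb EY^2}{2(m'-\mathbb EY)}\le m-\frac{\sqrt m}7+1+\frac1{mv^2}.$$

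As $v\le2$, the choice of $m$ makes each of the last two terms at most $\sqrt m/28$. The right side is thus at most $m(1-v^{2/3}/700)$, which completes the induction.

The increments of $v_d^{-2/3}$ lie between $1/1050$ and $1/700$, so $d/1050\le v_d^{-2/3}\le d$. It follows that $v_d\le35000\,d^{-3/2}$ and $N_d\le(50d)^{2d}$.

Now let $N=N_d$ and $x^0=0$, and let $x^k$ solve equation $k$ and depend only on the first $k$ equations. Set $N_0=1$. The coefficient of the $i$th variable is $\pm1/N_{i-1}$. Its sign is constant on consecutive blocks of $N_{i-1}$ equations, and is independent of all equations preceding the block. For a block $J$ which begins just after step $k_0$,

$$\mathbb E\sum_{k\in J}a_{k,i}x_i^k=\mathbb E\sum_{k\in J}a_{k,i}(x_i^k-x_i^{k_0})\le\mathbb E\sum_{k\in J}|x_i^k-x_i^{k-1}| .$$

Summing over blocks and coordinates, and using $a_k^Tx^k=1$, we obtain

$$N\le\sqrt d\;\mathbb E\sum_{k=1}^N|x^k-x^{k-1}|. \tag{3.11}$$

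Finally take $d=n-1$, $B_0=I$, $s_k=(a_k,0)$, and $y_k=(a_k,\epsilon)$. For any update rule, the first $d$ entries of the last row of $B_k$ form a vector $\epsilon x^k$ with $a_k^Tx^k=1$. By symmetry and (3.11), $\mathbb ET_N\ge\sqrt2\,\epsilon N/\sqrt d$. On the other hand, the matrices

$$I+\epsilon\begin{pmatrix}0&x\\x^T&0\end{pmatrix},$$

with $x$ taken at the points where the curve meets the hyperplanes, form a path. Hence $\mathbb EV_N\le\sqrt2\,\epsilon v_dN$. Some outcome therefore has $T_N\ge(d/35000)V_N$, and $V_N>0$ because $I\notin Q_1$. ∎

## 4. Summary and Conclusions

Making each change as small as possible does not make the total change small: DFP and BFGS can lose a factor of order $\sqrt N$ on a quadratic in two variables. We have shown that a symmetric update can stay within a factor $O(\sqrt n(1+\log N))$ of the best sequence chosen with hindsight, in any fixed weighted Frobenius norm and for arbitrary data. Up to the logarithm, following a changing matrix is thus no harder than learning a constant one, for which the factor $\sqrt n$ is already necessary.

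When the rate of change is known, (3.8) offers an answer to the question of what to preserve. The subspace $Z$ is replaced by a matrix which records how well each direction is known, and this knowledge is relaxed by $\delta_k/\sqrt n$ at each step. The resulting worst-case bound is optimal within a factor of two.

Several questions remain open. In a bound of the form $C\sqrt n(1+\log N)^a$, our results place the best exponent between $1/2$ and $1$. For unrestricted $N$, the best factor lies between a multiple of $n$ and $n(n+1)/2$. We do not know whether corrections of rank two can attain (1.2), or whether Corollary 3.7 has an analogue without the smallness assumption. Finally, our lower bounds concern arbitrary quasi-Newton equations; we have not shown that they arise from steps generated by the minimization method itself.
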